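\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ical}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\title{Descent, Recurrence and Moment Accuracy\\ in Constant-Step Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

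\begin{abstract}
Li and Wu showed that Gaussian mixtures give the stationary second moments of constant-step stochastic approximation under finite-variance noise, provided the drift has a descent function.
We prove the converse.
For a dissipative drift with hyperbolic roots and step size $a$, the stationary mean-square distance to the roots is $O(a)$ for every noise in their class if and only if a descent function exists.
We then determine which noise moments replace descent when the noise is additive and nondegenerate.
With non-attracting hyperbolic cycles or chaotic saddles, an $L^2\log L$ moment suffices, and for every such drift the logarithm is optimal.
With non-strict descent, as under the Minty condition, the sharp tail index is three: Student $t_3$ noise can change the leading variance constant.
In both settings the weak Gaussian limit holds under finite variance alone.
The method also gives the optimal bound $o(a\log(1/a))$ for the stationary weight of a saddle.
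\end{abstract}

\section{Introduction}\label{sec:intro}
A Gaussian limit for constant-step stochastic approximation (SA) describes typical fluctuations of size $\sqrt a$.
An event of probability $a$ at unit distance is invisible to this limit, yet contributes as much to the variance.
\citet{LiWu} exclude such hidden energy using only two noise moments.
Their argument rests on a descent function, which gradient drifts supply automatically.
Drifts from games and min--max problems can have recurrent orbits, including repelling cycles \citep{Hsieh}, and then no descent function exists.
Is descent a convenience of the proof, or can an orbit that attracts no open set change the stationary variance?

We consider the recursion
\begin{equation}\label{eq:rec}
X_{n+1}=X_n-ag(X_n)+a\xi(X_n,\zeta_{n+1}),\qquad X_n\in\R^d,
\end{equation}
with i.i.d.\ observations and centered innovations.
For additive noise, write $H(t)=\Pp(\norm\xi>t)$.
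Macroscopic jumps occur at rate about $a^{-1}H(1/a)$ per unit of physical time $na$, and finite variance makes this rate $o(a)$.
The mass away from the stable roots is roughly this rate times the time needed to return.
A second moment therefore leaves no margin for excursions whose duration grows as $a\downarrow0$.

We turn this balance into matching upper and lower bounds.
The main difficulty in the upper bound is to show that a chain with only finite variance, possibly with lattice-valued noise, leaves a chaotic saddle in time $O(\log(1/a))$.
The central limit theorem compares the chain with a diffusion over one unit of time, but the flow amplifies the comparison error exponentially.
We absorb each error into the drift of the diffusion during the next unit of time.
The total relative entropy is $o(\log(1/a))$, which is small enough to transfer a polynomially small survival probability.

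\paragraph{Contributions.}
\textbf{A converse theorem.} Theorem~\ref{thm:converse} shows that descent is equivalent to moment accuracy for all admissible noises.
Theorem~\ref{thm:lower} bounds from below the extra integrability that a given drift requires.
\textbf{Sharp moments without descent.} Theorems~\ref{thm:hyp} and~\ref{thm:weak} establish Gaussian mixtures under hyperbolic recurrence and under non-strict descent, with optimal moment thresholds.
\textbf{Saddle weights.} Corollary~\ref{cor:saddle} identifies their worst-case order. This is new even for gradient drifts.

\paragraph{Relation to existing theory.}
Stationary Gaussian approximation at a single root has been developed under strong convexity or contraction \citep{Chen,Wang,ZhangXie}.
With several roots, \citet{FortPages} and \citet{Attali} exclude unstable equilibria from weak limits by Lyapunov arguments.
The closest work is \citet{LiWu}, whose definitions we adopt and whose energy-matching argument we use locally.
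These results give sufficient conditions on the drift. We are not aware of an earlier converse, or of finite-variance moment asymptotics in the presence of non-equilibrium recurrence.
Table~\ref{tab:position} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Drift conditions and stationary conclusions. The last two rows concern additive noise with positive definite covariance.}\label{tab:position}
\begin{tabular}{p{0.22\linewidth}p{0.25\linewidth}p{0.44\linewidth}}
\toprule
Work & Drift & Conclusion\\
\midrule
\citet{ZhangXie} & Contractive & Optimal $W_2$ rate under higher moments\\
\citet{LiWu} & Descent & Moment accuracy under finite variance\\
Theorem~\ref{thm:converse} & No descent & Some finite-variance noise violates it\\
Theorem~\ref{thm:hyp} & Hyperbolic recurrence & Moment accuracy if $t^2\log t\,H(t)\to0$\\
Theorem~\ref{thm:weak} & Non-strict descent & Moment accuracy if $t^3H(t)\to0$\\
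\bottomrule
\end{tabular}
\end{table}

For general flows, \citet{Benaim} locates limiting invariant laws under large-deviation hypotheses, which polynomial tails violate.
For diffusions, \citet{Kifer81,Kifer90} obtains logarithmic exit times from hyperbolic equilibria and identifies escape rates from hyperbolic sets with topological pressure.
Our volume estimate is a perturbed form of the one in \citet{BowenRuelle}. The additional step is its transfer to noise without a density or exponential moments.
Absorbing a displacement by a change of measure goes back at least to \citet{ATW}; see also the shifted composition method of \citet{AC}.
Blockwise Gaussian coupling appears in \citet{ZhangXie}, where contraction controls the accumulated error.
The single-jump mechanism is familiar from heavy-tailed metastability \citep{IP}.

\section{Model and assumptions}\label{sec:model}
We keep the geometric conditions of \citet{LiWu} and drop their descent hypothesis.
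The following assumption is in force throughout.
\begin{assumption}[Confinement and hyperbolic roots]\label{ass:drift}
The drift $g$ is $C^2$ and $L$-Lipschitz, with $\ip x{g(x)}\ge\kappa\norm x^2-b_0$ for some $\kappa>0$.
It has finitely many roots $\Mcal=\{m_1,\ldots,m_\ell\}$, and no $A_j=Dg(m_j)$ has an eigenvalue on the imaginary axis.
\end{assumption}
Let $\phi_t$ be the flow of $\dot x=-g(x)$, and put $r(x)=\dist(x,\Mcal)$.
A root is \emph{stable} if all eigenvalues of $A_j$ have positive real part, and \emph{unstable} otherwise.
Fix $R_0\ge1$ with $\kappa R_0^2>2b_0$.
The closed balls $\Bb_R$ about the origin are forward invariant for $R\ge R_0$, and every orbit enters $\Bb_{R_0}$.
A \emph{descent function} is a function $U\in C^2(\R^d)$ with bounded Hessian and $\ip{\nabla U}g\ge c_U\norm g^2$ for some $c_U>0$.

\paragraph{Noise classes.}
The innovation map does not depend on $a$. Let $C(x)$ be its covariance and $P_a$ the transition kernel.
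The noise is \emph{admissible} if it is centered, $\tr C\le c_0+c_1\norm g^2$, $C$ is continuous at the roots, and $P_a$ is Feller for small $a$.
This is the class of \citet{LiWu}.
It contains the \emph{additive} noises, by which we mean centered finite-variance innovations whose law does not depend on $x$.
An additive noise is \emph{nondegenerate} if $C\succ0$.

For admissible noise and small $a$, dissipativity gives
\begin{equation}\label{eq:foster}
\E_x\norm{X_1}^2\le(1-\kappa a)\norm x^2+Ka.
\end{equation}
Hence the set $\Ical_a$ of invariant laws is nonempty and has uniformly bounded second moments; the proof in \citet[Appendix~A]{LiWu} does not use descent.
Constants $c,K>0$ may change between lines and do not depend on $a$ or on $\pi\in\Ical_a$.

\paragraph{Two notions of Gaussian approximation.}
For $X\sim\pi$, let $J_a$ label the nearest root, and set $Z_a=(X-m_{J_a})/\sqrt a$ and $w_{a,j}=\Pp(J_a=j)$.
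With $P_j$ the spectral projector of $A_j$ for the right half-plane, define
\[
S_j=\int_0^\infty e^{-A_jt}P_jC(m_j)P_j^Te^{-A_j^Tt}\,dt,\qquad \Gamma_j=\mathsf N(0,S_j).
\]
At a stable root, $A_jS_j+S_jA_j^T=C(m_j)$.
The recursion is \emph{weakly Gaussian} if the bounded-Lipschitz distance between $\mathcal L(J_a,Z_a)$ and $\sum_jw_{a,j}\delta_j\otimes\Gamma_j$ tends to zero uniformly over $\Ical_a$.
It is \emph{moment-accurate} if
\begin{equation}\label{eq:accurate}
\sup_{\pi\in\Ical_a}\sum_{j:w_{a,j}>0}w_{a,j}W_2^2\bigl(\mathcal L(Z_a\mid J_a=j),\Gamma_j\bigr)\longrightarrow0.
\end{equation}
Moment accuracy implies $\E r(X)^2=a\sum_jw_{a,j}\tr S_j+o(a)$.
Theorem~3.3 of \citet{LiWu} states that~\eqref{eq:accurate} holds for every admissible noise when a descent function exists.

\section{Necessity of descent}\label{sec:converse}
Two features of the flow can obstruct descent.
The first is growth of the excursion energy
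\[
\Phi(T)=\max_{x\in\Bb_{R_0}}\int_0^Tr(\phi_tx)^2\,dt.
\]
The second is a \emph{cycle of roots}: finitely many nonconstant orbits $\gamma_1,\ldots,\gamma_k$, $k\ge1$, with $\gamma_i(+\infty)=\gamma_{i+1}(-\infty)\in\Mcal$, indices modulo $k$.
Finite-variance noise detects both.

\begin{theorem}[Converse theorem]\label{thm:converse}
Under Assumption~\ref{ass:drift}, the following are equivalent.
\begin{enumerate}
\item[(i)] The drift has a descent function.
\item[(ii)] The recursion is moment-accurate for every admissible noise.
\item[(iii)] For every admissible noise, $\sup_{\pi\in\Ical_a}\E_\pi r(X)^2=O(a)$.
\item[(iv)] The function $\Phi$ is bounded and there is no cycle of roots.
\end{enumerate}
\end{theorem}
Thus a bound on the order of the error, if valid for all noises, already forces the Gaussian constant.
The implication (i)$\Rightarrow$(ii) is the theorem of Li and Wu, and (iv)$\Rightarrow$(i) adapts classical Lyapunov theory \citep{Meyer,Conley}.
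The new implication is (iii)$\Rightarrow$(iv).
Its first half has a quantitative form that uses only additive noise.

\begin{theorem}[Integrability required by a drift]\label{thm:lower}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(t)=o(\Phi(\log t))$ as $t\to\infty$.
There is a symmetric additive noise with a smooth positive density and $\E[\norm\xi^2\psi(\norm\xi)]<\infty$ whose unique invariant laws satisfy
\[
\limsup_{a\downarrow0}a^{-1}\E r(X)^2=\infty.
\]
\end{theorem}
When $\Phi$ is bounded and a cycle of roots exists, our counterexample uses state-dependent noise (Proposition~\ref{prop:cycle}).
Such cycles cannot occur if the stable and unstable manifolds of the roots meet transversally, since the unstable dimension then drops along each connection.
For these drifts it suffices to test (iii) on symmetric additive noises with smooth positive densities.

\section{Gaussian mixtures without descent}\label{sec:positive}
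We now ask how much integrability restores moment accuracy, starting with hyperbolic recurrence.
A point is \emph{chain recurrent} if, for every $\eta>0$, it lies on a periodic sequence with $\norm{y_{k+1}-\phi_1y_k}\le\eta$.
A \emph{basic set} is a compact, invariant, locally maximal and transitive hyperbolic set without roots, in which periodic orbits are dense.
Hyperbolic periodic orbits and suspended horseshoes are examples.

\begin{assumption}[Hyperbolic recurrence]\label{ass:hyp}
The chain recurrent set is a finite disjoint union of roots and basic sets, and none of the basic sets is an attractor.
\end{assumption}
This covers Axiom~A drifts without cycles, in any dimension, whose only attractors are roots.
It also holds whenever a descent function exists (Appendix~\ref{app:converse}).

\begin{theorem}[A logarithmic threshold]\label{thm:hyp}
Suppose Assumption~\ref{ass:hyp} holds and the noise is additive and nondegenerate.
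For every compact $\Kcal$ containing no stable root and every $q\ge2$, there are $c,K>0$ such that, for small $a$,
\begin{equation}\label{eq:hypmass}
\sup_{\pi\in\Ical_a}\pi(\Kcal)\le K\bigl\{a^{-1}\log(1/a)H(c/a)+a^q\bigr\}.
\end{equation}
The recursion is weakly Gaussian.
It is moment-accurate if $t^2\log t\,H(t)\to0$, and in particular if $\E[\norm\xi^2\log(2+\norm\xi)]<\infty$.
If at least one basic set is present, the logarithm in this moment cannot be replaced by any nondecreasing $\psi\ge1$ with $\psi(t)=o(\log t)$.
\end{theorem}
The last assertion applies to each individual drift.
A single repelling cycle therefore produces, for a suitable noise, a weak Gaussian limit with unbounded rescaled second moments.

The mass bound also applies at unstable roots.
\begin{corollary}[Weight of a saddle]\label{cor:saddle}
In the setting of Theorem~\ref{thm:hyp}, every unstable root satisfies
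\[
\sup_{\pi\in\Ical_a}w_{a,j}=o\bigl(a\log(1/a)\bigr).
\]
For every such drift and root, and every positive $\epsilon(a)\to0$, some nondegenerate additive noise has $w_{a,j}\ge\epsilon(a)\,a\log(1/a)$ along a sequence $a\downarrow0$.
\end{corollary}
The saddle bound of \citet{LiWu} allows state-dependent and partly degenerate noise, but is never smaller than order $\sqrt a$.
For $t_3$ noise,~\eqref{eq:hypmass} bounds the mass of a fixed small neighborhood of a saddle by $O(a^2\log(1/a))$.

We next allow descent to stall, so that whole regions may be filled with recurrent orbits.
\begin{assumption}[Non-strict descent]\label{ass:weak}
There is $U\in C^2(\R^d)$ with $\ip{\nabla U}g\ge0$ everywhere and $\nabla U\ne0$ outside $\Mcal$.
The inequality is strict on a punctured neighborhood of each unstable root.
\end{assumption}
If the only root $m$ is stable, the Minty condition $\ip{x-m}{g(x)}\ge0$ implies this assumption.

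\begin{theorem}[A cubic threshold]\label{thm:weak}
Suppose Assumption~\ref{ass:weak} holds and the noise is additive and nondegenerate.
For every compact $\Kcal$ containing no stable root and every $q\ge2$, there are $c,K>0$ such that, for small $a$,
\begin{equation}\label{eq:weakmass}
\sup_{\pi\in\Ical_a}\pi(\Kcal)\le K\bigl\{a^{-2}H(c/a)+a^q\bigr\}.
\end{equation}
The recursion is weakly Gaussian.
It is moment-accurate if $t^3H(t)\to0$, and in particular if $\E\norm\xi^3<\infty$.
\end{theorem}

\section{Explicit examples}\label{sec:examples}
Both thresholds occur in the plane. Let $\mathsf R$ denote rotation by $\pi/2$.

\paragraph{A repelling cycle.}
Take $g(x)=\beta(\norm x)x-\omega(x)\mathsf Rx$, where
\[
\beta(s)=\frac{(s^2-1)(s^2-4)}{s^4+4},\qquad \omega(x)=1-\frac{9x_2}{9+\norm x^2}.
\]
In polar coordinates the flow is $\dot s=-s\beta(s)$, $\dot\theta=\omega$.
The origin is stable, the circle $s=2$ carries one stable root and one saddle, and the unit circle is a hyperbolic repelling cycle.
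Every orbit off the unit circle converges to a root.
Nevertheless, by Theorem~\ref{thm:hyp}, the sharp moment condition for this drift is $L^2\log L$.

\paragraph{A neutral annulus.}
For the next drift, the tail condition of Theorem~\ref{thm:weak} is necessary for each individual noise law.
\begin{proposition}[Exact criterion under the Minty condition]\label{prop:annulus}
Let $g(x)=\beta(\norm x)x+\mathsf Rx$, where $\beta\ge0$ is smooth, equals one near zero and near infinity, and vanishes exactly on $[1,2]$.
For nondegenerate additive noise and any selection of invariant laws, $X/\sqrt a\Rightarrow\mathsf N(0,S)$, where $S$ is the local covariance at the origin.
Moment accuracy holds if and only if $t^3H(t)\to0$.
If $H(t)\asymp t^{-\alpha}$ with $2<\alpha<3$, then $\E\norm X^2\asymp a^{\alpha-2}$.
If $H(t)\asymp t^{-3}$, as for independent $t_3$ coordinates, then
\[
\tr S<\liminf_{a\downarrow0}a^{-1}\E\norm X^2\le\limsup_{a\downarrow0}a^{-1}\E\norm X^2<\infty.
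\]
\end{proposition}

\section{Discussion}\label{sec:discussion}
The Gaussian covariances depend only on data at the roots.
Whether they give the stationary second moments depends on the global flow, including sets that a typical deterministic trajectory never approaches.
Descent is exactly the condition under which two noise moments always suffice.

The two kinds of failure differ in how readily they occur.
Under hyperbolic recurrence, failure requires irregular tails, because finite variance implies $t^2\log t\,H(t)\to0$ whenever $t^2H(t)$ is eventually monotone.
Under non-strict descent, ordinary Student noise is enough.

Theorems~\ref{thm:hyp} and~\ref{thm:weak} are proved only for nondegenerate additive noise.
We do not determine which drifts with bounded $\Phi$ and a cycle of roots are moment-accurate within that smaller class.

\appendix
\section*{Guide to the appendices}
Appendix~\ref{app:reduction} reduces both Gaussian approximations to a bound on the mass away from the stable roots.
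Appendices~\ref{app:hyp} and~\ref{app:weak} prove this bound in the two settings.
Appendix~\ref{app:lower} constructs the additive counterexamples, and Appendix~\ref{app:converse} completes the converse theorem.
The noise is additive in Appendices~\ref{app:reduction}--\ref{app:lower}.

\section{Flux, localization and energy}\label{app:reduction}
Fix $q\ge2$ and write $\rho_a=a^{-1}H(c/a)+a^q$, where $c$ may decrease finitely many times during a proof.
Finite variance gives $\rho_a=o(a)$.
Let $\Sigma_n=\xi_1+\cdots+\xi_n$.
For $y\in\Bb_R$, the discrete Gronwall inequality gives
\begin{equation}\label{eq:gronwall}
\max_{na\le T}\norm{X_n-\phi_{na}y}\le e^{LT}\Bigl\{\norm{X_0-y}+\max_{na\le T}\norm{a\Sigma_n}+K_RaT\Bigr\}.
\end{equation}
For centered i.i.d.\ real variables $\eta_i$ of variance $\sigma^2$, the maximal form of the inequality of \citet{FN} reads
\[
\Pp\Bigl(\max_{k\le n}\sum_{i\le k}\eta_i\ge u\Bigr)\le n\Pp(\eta_1>v)+\Bigl(\frac{en\sigma^2}{uv}\Bigr)^{u/v},\qquad u,v>0.
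\]
Apply it to each signed coordinate, with $u$ of order $1/a$ and $v=u/q$.
Define the \emph{skeleton} $x_k=X_{kn_a}$, where $n_a=\lceil1/a\rceil$. We obtain, for fixed $R,\eta>0$ and small $a$,
\begin{equation}\label{eq:track}
\sup_{x\in\Bb_R}\Pp_x\bigl(\norm{x_1-\phi_1x}>\eta\bigr)\le K\rho_a.
\end{equation}

\begin{lemma}[Stationary flux]\label{lem:flux}
Let $\pi\in\Ical_a$.
\begin{enumerate}
\item[(a)] If $O\subset O'$ are fixed bounded open sets with $\phi_1(\overline{O'})\subset O$, then $\pi(O'\setminus O)\le K\rho_a$ and $\Pp_\pi(x_0\in O,\,x_1\notin O)\le K\rho_a$.
\item[(b)] Let $G,O$ be disjoint Borel sets. If, from each point of $G$, the skeleton visits $O$ within $n$ steps with probability at least $1/2$, then
\[
\pi(G)\le2n\,\Pp_\pi(x_0\notin O,\,x_1\in O)=2n\,\Pp_\pi(x_0\in O,\,x_1\notin O).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a),~\eqref{eq:track} gives $\Pp_x(x_1\notin O)\le K\rho_a$ on $O'$, so $\pi(O)\ge(1-K\rho_a)\pi(O')$.
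In (b), a path from $G$ to $O$ enters $O$ at one of its $n$ steps.
A union bound gives the inequality, and stationarity gives the equality.
\end{proof}

At a stable root, solve $Q_jA_j+A_j^TQ_j=I$ and put $v_j(x)=(x-m_j)^TQ_j(x-m_j)$. Then
\begin{equation}\label{eq:vj}
\ip{\nabla v_j}g=\norm{x-m_j}^2+O(\norm{x-m_j}^3),\qquad \tr(Q_jC)=\tr S_j.
\end{equation}
There are thus arbitrarily small open sublevel sets $O_j\Subset O_j'$ of $v_j$ to which part (a) applies.
From now on $O,O'$ denote their unions over the stable roots.
Dissipativity likewise gives arbitrarily large centered open balls $V\Subset V'$, containing $\Bb_{R_0}$ and $\overline{O'}$, to which (a) applies.
The shells $O'\setminus O$ and $V'\setminus V$ have mass at most $K\rho_a$.

\begin{lemma}[Reduction to a mass bound]\label{lem:reduction}
Uniformly over $\Ical_a$,
\begin{equation}\label{eq:far}
\E[\norm X^2;\,X\notin V]=o(a),\qquad \E r(X)^2\le Ka+K\pi(V\setminus O).
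\end{equation}
If $\sup_{\Ical_a}\pi(V\setminus O)\to0$, the recursion is weakly Gaussian.
If this supremum is $o(a)$, it is moment-accurate.
\end{lemma}
\begin{proof}
It suffices to prove each assertion along a subsequence of an arbitrary sequence of steps $a\downarrow0$ and invariant laws.
Put $Y=\xi-g(X)$. For smooth $f$ with bounded second and third derivatives, stationarity and Taylor's formula give
\begin{equation}\label{eq:energy}
\E\ip{\nabla f(X)}{g(X)}=\tfrac a2\E[Y^TD^2f(X)Y]+a\,O\bigl(\E[\norm Y^2\min\{1,a\norm Y\}]\bigr).
\end{equation}
The right side is $O(a)$.

\emph{Far field.}
Take $f=\varphi(\norm x^2)$ with $\varphi$ smooth, convex and nondecreasing, such that $f=0$ on $V$ and $\varphi'(\norm x^2)=1$ outside $V'$.
Dissipativity gives $\E[\norm X^2;X\notin V']=O(a)$.
Hence $\norm Y^2$ is uniformly integrable, the remainder in~\eqref{eq:energy} is $o(a)$, and $\pi(V^c)\to0$.
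Since $D^2f=0$ on $V$, the whole right side is now $o(a)$.
Adding the outer shell proves the first part of~\eqref{eq:far}.

\emph{Local energy.}
Take $f=\chi v_j$, with $\chi=1$ on $O_j$ and $\chi$ supported in $O_j'$.
The shell contributes $o(a)$ to both sides of~\eqref{eq:energy}.
By~\eqref{eq:vj}, $\E[\norm{X-m_j}^2;O_j]=O(a)$, which completes~\eqref{eq:far}.
The term quadratic in $g$ is then negligible, so
\begin{equation}\label{eq:match}
a^{-1}\E[\ip{\nabla v_j}g;\,O_j]=\pi(O_j)\tr S_j+o(1).
\end{equation}

\emph{Local limit.}
The measures $\Pp(X\in O_j,\,Z_a\in\cdot)$ are tight. Pass to a subsequence with limits $\nu_j$ of masses $w_j$.
Start the chain at $m_j+\sqrt a z_a$, where $z_a\to z$, and fix $t>0$.
By~\eqref{eq:gronwall} and Kolmogorov's inequality, it stays within $O_{\Pp}(\sqrt a)$ of $m_j$ up to time $t$, so the nonlinear part of $g$ is negligible.
Lindeberg's theorem shows that $(X_{\lfloor t/a\rfloor}-m_j)/\sqrt a$ converges in law to $P_t^{\rm OU}(z,\cdot)$, the Ornstein--Uhlenbeck kernel with drift $-A_jz$ and noise covariance $C$.
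Testing stationarity against nonnegative continuous functions of compact support gives $\nu_j\ge\nu_jP_t^{\rm OU}$.
The masses agree, so equality holds. Letting $t\to\infty$ gives $\nu_j=w_j\Gamma_j$.
If $\pi(V\setminus O)\to0$, no mass remains outside $O$, and the weak assertion follows.

\emph{Second moments.}
We match energies as in \citet{LiWu}.
On $O_j$, the variables $\ip{\nabla v_j}g/a$ dominate $\norm{Z_a}^2/2$ and converge in law to $\norm z^2$ under $\nu_j$.
By~\eqref{eq:match}, their means converge to the mean of this limit, so they are uniformly integrable.
If $\pi(V\setminus O)=o(a)$, then also $\E[\norm{Z_a}^2;X\notin O]\to0$, and $\norm{Z_a}^2$ is uniformly integrable.
Each term of~\eqref{eq:accurate} with positive limiting weight therefore vanishes.
Any other term is at most $2\E[\norm{Z_a}^2;J_a=j]+2w_{a,j}\tr S_j\to0$.
\end{proof}

\section{Escape from hyperbolic sets}\label{app:hyp}
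Let $\Lambda$ be an unstable root or a basic set that is not an attractor.
For $z\in\Lambda$, write $\R^d=E_z^u\oplus E_z^c$, where $E^c_z$ is spanned by the stable directions and $g(z)$.
Choose continuous adapted inner products in which $D\phi_1$ expands $E^u$ by at least $\lambda>1$ and has norm at most one on $E^c$.
Let $\mathcal J(z)$ be the Jacobian of $D\phi_1(z)$ on $E_z^u$.

For a basic set of a $C^2$ flow, the topological pressure of $-\log\mathcal J$ is nonpositive, and it is zero only for an attractor \citep[Proposition~4.4 and Theorem~5.6]{BowenRuelle}.
For a root or a single periodic orbit, it is negative because the entropy is zero and $\mathcal J\ge\lambda$.
By the definition of pressure, there is thus $\gamma>0$ with the following property.
For every $\epsilon>0$ and all large integers $T$, there is a finite set $\mathcal Z\subset\Lambda$ with
\begin{equation}\label{eq:pressure}
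\sum_{z\in\mathcal Z}\ \prod_{0\le k<T}\mathcal J(\phi_kz)^{-1}\le e^{-2\gamma T},
\end{equation}
such that each orbit in $\Lambda$ is within $\epsilon$ of the orbit of some $z\in\mathcal Z$ at times $0,\ldots,T-1$.
Indeed, a maximal $(T,\epsilon)$-separated set has both properties.

\begin{lemma}[Volume decay under perturbation]\label{lem:volume}
There are $\delta,K>0$ with the following property.
Let $F_1,F_2,\ldots$ be $C^1$ maps of $\R^d$ within $\delta$ of $\phi_1$ in the $C^1$ norm on the unit neighborhood of $\Lambda$, and put $y_k=F_k\circ\cdots\circ F_1(y_0)$.
Then, for every $n$,
\[
\operatorname{Leb}\{y_0:\dist(y_k,\Lambda)\le\delta\text{ for }0\le k\le n\}\le Ke^{-\gamma n}.
\]
\end{lemma}
\begin{proof}
Fix a small $\epsilon$, specified below independently of $T$, and then $T$ and $\mathcal Z$ as in~\eqref{eq:pressure}.
Choose $\delta\le\epsilon$ so that $T$ consecutive points of a perturbed orbit, starting within $\delta$ of $\Lambda$, stay within $\epsilon$ of an orbit in $\Lambda$.
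It suffices to treat $n+1=mT$.
Each element of $\mathcal Z^m$ gives, by concatenating orbit segments, points $z_0,\ldots,z_n\in\Lambda$ and a cell
$\{y_0:\norm{y_k-z_k}\le2\epsilon,\ k\le n\}$.
These cells cover the set in the statement.

Fix a nonempty cell. Then $\norm{z_{k+1}-\phi_1z_k}\le(3+2e^L)\epsilon$.
On the $2\epsilon$-ball about $z_k$, the matrix $DF_{k+1}$ and its averages along segments equal $D\phi_1(z_k)+o(1)$ as $\epsilon\to0$, uniformly.
Write any of these matrices in blocks, from the splitting at $z_k$ to the splitting at $z_{k+1}$.
The off-diagonal blocks are $o(1)$ and the $cc$ block has norm at most $1+o(1)$.
The $uu$ block expands by at least $\lambda-o(1)$ and has Jacobian $\mathcal J(z_k)+o(1)$.
For small $\epsilon$, nonzero vectors in the cone $\{\norm{v^c}\le\norm{v^u}\}$ are therefore mapped to nonzero vectors in the next cone.
On a subspace of dimension $\dim E^u$ inside the cone, the induced map of unstable components has Jacobian at least $e^{-\gamma}\mathcal J(z_k)$.

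Intersect the cell with a translate of $E^u_{z_0}$, and map $y_0$ to the $E^u_{z_n}$ component of $y_n-z_n$.
Cone invariance for differences of orbits shows that this map is injective.
Its image lies in a fixed ball, and its Jacobian is at least $e^{-\gamma n}\prod_{k<n}\mathcal J(z_k)$.
By the area formula and Fubini's theorem, the cell has volume at most $Ke^{\gamma n}\prod_{k\le n}\mathcal J(z_k)^{-1}$.
Summing over $\mathcal Z^m$ with~\eqref{eq:pressure} gives $Ke^{\gamma n-2\gamma mT}\le Ke^{-\gamma n}$.
\end{proof}

\begin{lemma}[Logarithmic escape under finite variance]\label{lem:escape}
For nondegenerate additive noise and $n=\lceil(d/\gamma)\log(1/a)\rceil$,
\[
\sup_x\Pp_x\bigl(\dist(x_k,\Lambda)\le\delta/2\text{ for }0\le k\le n\bigr)\longrightarrow0.
\]
\end{lemma}
\begin{proof}
All estimates are uniform over starting points $x$ within $\delta/2$ of $\Lambda$.
Put $h=an_a\in[1,1+a]$.

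\emph{Coupling on one block.}
Let $W^a$ interpolate the points $(ia,\sqrt a\,\Sigma_i)$ linearly.
By Donsker's theorem and uniform integrability of its squared maximum, $W^a$ converges in $W_2$ on $C([0,2],\R^d)$ to a Brownian motion with covariance $C$.
Use the resulting couplings independently on the blocks $[kh,(k+1)h]$.
This constructs a Brownian motion $B$ whose increments from the start of each block differ from those of $W^a$ by $o(1)$, in $L^2$ of the supremum norm.

Let $\widetilde X^k_t$, $0\le t\le h$, solve
\[
d\widetilde X^k_t=-g(\widetilde X^k_t)\,dt+\sqrt a\,dB_{kh+t},\qquad \widetilde X^k_0=x_k,
\]
and put $u_{k+1}=(\widetilde X^k_h-x_{k+1})/\sqrt a$.
By Gronwall's inequality, $\norm{u_{k+1}}$ is at most $e^{2L}$ times the sum of the coupling error and $L\sqrt a\sum_i\norm{X_{i+1}-X_i}$, where $i$ runs over the block.
By~\eqref{eq:foster}, each increment is $O(a)$ in $L^2$. Thus
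\[
\epsilon_a:=\sup_x\sup_{k\ge1}\E\norm{u_k}^2\longrightarrow0.
\]

\emph{Absorbing the errors.}
Let $u_0$ be independent and uniform on the unit ball. Define
\[
Y_{kh+t}=\widetilde X^k_t+(1-t/h)\sqrt a\,u_k,\qquad 0\le t\le h.
\]
This path is continuous, satisfies $Y_{kh}=x_k+\sqrt a\,u_k$, and solves
\[
dY_t=-g(Y_t)\,dt+\sqrt a\,(dB_t+b_t\,dt),\qquad
b_{kh+t}=\frac{g(Y_{kh+t})-g(\widetilde X^k_t)}{\sqrt a}-\frac{u_k}h.
\]
In particular $\norm{b_{kh+t}}\le(L+1)\norm{u_k}$.
Consider the filtration generated by $u_0$, the past of $B$ and the innovations of completed blocks.
In it, $B$ is a Brownian motion and $b$ is adapted.
The entropy bound for an adapted drift \citep[Proposition~1]{Lehec}, applied conditionally on $u_0$, gives
\[
\operatorname{Ent}\Bigl(\mathcal L\bigl(Y_0,B+\textstyle\int b\bigr)\Bigm|\mathcal L(Y_0,B)\Bigr)
\le\frac12\E\int_0^{nh}\norm{C^{-1/2}b_t}^2dt\le K(1+n\epsilon_a)=o(\log(1/a)),
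\]
where the paths are restricted to $[0,nh]$.

\emph{Transferring survival.}
Let $\mathcal E$ be the event that $\dist(Y_{kh},\Lambda)\le\delta$ for $k\le n$.
Let $p_a$ be its probability when the equation is driven by $B$ alone.
In that case $Y_{kh}=F_k\circ\cdots\circ F_1(Y_0)$, where the time-$h$ solution maps $F_k$ are independent of $Y_0$.
Except with probability $Kne^{-c/\sqrt a}$, the oscillation of $\sqrt aB$ on each of the first $n$ blocks is at most $a^{1/4}$.
Gronwall's inequality for the equation and its linearization then shows that $F_1,\ldots,F_n$ satisfy the hypothesis of Lemma~\ref{lem:volume}.
Since $Y_0$ has density at most $Ka^{-d/2}$,
\[
p_a\le Ka^{-d/2}e^{-\gamma n}+Kne^{-c/\sqrt a}\le Ka^{d/2}.
\]
The entropy inequality for an event yields
\[
\Pp(\mathcal E)\le\frac{\log2+o(\log(1/a))}{\log(1/p_a)}\longrightarrow0.
\]
The event in the statement implies $\mathcal E$ unless $\sqrt a\norm{u_k}>\delta/2$ for some $k\le n$.
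That exception has probability at most $Kna\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Choose $O,V$ with $\Kcal\subset V\setminus O$.
Give the roots and basic sets disjoint compact neighborhoods $N_i$.
Take them inside $O$ at stable roots, and small enough for Lemma~\ref{lem:escape} otherwise.
Let $n=O(\log(1/a))$ be the largest of the horizons in that lemma.

There are $\eta>0$ and $n_0$ such that any sequence in $V$ with $\norm{y_{k+1}-\phi_1y_k}\le\eta$ has at most $n_0$ terms outside $\bigcup_iN_i$.
Otherwise, for arbitrarily small $\eta$, two such terms would lie within $\eta$ of each other.
A limit of these terms would be chain recurrent without being interior to any $N_i$, a contradiction.
Decrease $\eta$ so that such a sequence cannot leave $V$ or pass directly between different $N_i$.

Start the skeleton in $V$ and run it for $(n_0+1)(n+1)$ steps.
By~\eqref{eq:track}, it is a sequence of this kind with probability $1-O(n\rho_a)\to1$.
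It then has at most $n_0+1$ runs of consecutive terms in a single $N_i$.
If it avoids $O$, one of these runs has at least $n+1$ terms and lies near a non-attracting piece.
The strong Markov property at the starts of the runs and Lemma~\ref{lem:escape} bound the probability of this by $(n_0+1)\,o(1)$.
Lemma~\ref{lem:flux} now gives
\begin{equation}\label{eq:hypV}
\pi(V\setminus O)\le K\log(1/a)\rho_a.
\end{equation}
Since $q$ is arbitrary,~\eqref{eq:hypmass} follows.
The right side of~\eqref{eq:hypV} is always $o(a\log(1/a))$, and it is $o(a)$ when $t^2\log t\,H(t)\to0$.
Lemma~\ref{lem:reduction} gives both Gaussian assertions.

Finally, $r$ is bounded below on a basic set, so its presence gives $\Phi(T)\ge cT$.
Sharpness follows from Theorem~\ref{thm:lower}, whose proof in Appendix~\ref{app:lower} does not use the present theorem.
\end{proof}

\section{Non-strict descent}\label{app:weak}
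\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Choose the sets of Appendix~\ref{app:reduction} so that $G=\overline V\setminus O'$ contains $\Kcal$ and a neighborhood of each unstable root.
Write $\mathcal D=\ip{\nabla U}g$.
Let $N\Subset N'\Subset G$ be unions of small open balls about the unstable roots, with $\phi_1(\overline N)\subset N'$ and $\mathcal D>0$ on $\overline{N'}\setminus N$.
Apply Lemma~\ref{lem:flux}(b) to $N$ and its complement, using Lemma~\ref{lem:escape}. Together with~\eqref{eq:track}, this gives
\begin{equation}\label{eq:N}
\pi(N)\le K\log(1/a)\{\pi(N'\setminus N)+\rho_a\}.
\end{equation}

Let $0\le\chi\le1$ be smooth, equal to one near $G$ and zero on $O\cup(V')^c$.
Put $\Psi=-\chi e^{-MU}\in C^2_c$. Taylor's formula gives, uniformly on $G$,
\[
P_a\Psi-\Psi=-Me^{-MU}\Bigl\{a\mathcal D+\tfrac{a^2}2\bigl[M(\nabla U^TC\nabla U+\mathcal D^2)-\tr\bigl(D^2U(C+gg^T)\bigr)\bigr]\Bigr\}+o(a^2).
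\]
The compact set $G\setminus N$ contains no root, so $\nabla U^TC\nabla U$ is bounded below there.
Fix $M$ so that the square bracket is positive on this set.
Then $P_a\Psi-\Psi$ is at most $-ca^2$ on $G\setminus N$, at most $-ca$ on $N'\setminus N$, and at most $Ka^2$ on $N$.
It is at most $Ka$ on the two shells.
On $O\cup(V')^c$ it is nonpositive, because $\Psi$ attains its maximum there.
Integrating against $\pi$ yields
\[
a^2\pi(G)+a\pi(N'\setminus N)\le Ka^2\pi(N)+Ka\rho_a.
\]
Insert~\eqref{eq:N}. Since $a^2\log(1/a)=o(a)$, the term $\pi(N'\setminus N)$ is absorbed on the left.
Hence $\pi(V\setminus O)\le K\rho_a/a$, which proves~\eqref{eq:weakmass} because $q$ is arbitrary.
For $q\ge3$, this bound tends to zero, and it is $o(a)$ when $t^3H(t)\to0$.
Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:annulus}]
The origin is the only root and is stable, and $U=\norm x^2$ satisfies Assumption~\ref{ass:weak}.
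Theorem~\ref{thm:weak} and~\eqref{eq:far} give the weak limit, the sufficiency of $t^3H(t)\to0$, and the upper bounds.

Let $0\le f\le1$ be smooth and radial, equal to zero for $\norm x\le4/3$ and to one for $\norm x\ge5/3$.
Then $\ip{\nabla f}g=0$ everywhere.
For small $a$, we bound $P_af-f$ from below in three regions.
If $\norm x\le1$, it is at least $H(3/a)$.
If $1<\norm x\le2$, it is at least $-Ka^2$ by Taylor's formula.
If $\norm x>2$, then $\norm{x-ag(x)}\ge11/6$, so it is at least $-H(1/(6a))\ge-Ka^2$.
With $p=\pi(\norm x>1)$, stationarity gives $(1-p)H(3/a)\le Ka^2p$.
Since $H(3/a)\le Ka^2$,
\[
p\ge ca^{-2}H(3/a).
\]
The weak limit gives $\liminf a^{-1}\E[\norm X^2;\norm X\le1]\ge\tr S$. Therefore
\[
a^{-1}\E\norm X^2\ge\tr S+ca^{-3}H(3/a)-o(1),
\]
which proves necessity and the lower bounds.
\end{proof}

\section{Rare jumps onto long excursions}\label{app:lower}
Take $1>a_k\downarrow0$, points $y_k\in\Bb_{R_0}$ and probabilities $0<p_k\le2^{-k}a_k^2$, for $k\ge1$.
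With probability $p_k$, let $\eta$ carry the \emph{mark} $k$ and be chosen uniformly from the list of $2\ell$ vectors $\pm(y_k-m_j)/a_k$.
With the remaining probability, let $\eta=0$.
Set $\xi=\eta+\eta'$, where $\eta'$ is an independent standard Gaussian vector.
This noise is symmetric and nondegenerate, with finite variance and a smooth positive density.
Positivity of the transition density makes the invariant law unique.
Put $T_k=\log(1/a_k)/(12L)$.

\begin{lemma}[Occupation after a marked jump]\label{lem:inject}
Let $f\ge0$ be Lipschitz. There is $c>0$ such that, for large $k$, if the invariant law $\pi$ at step $a_k$ satisfies $\pi(r\le a_k^{1/3})\ge1/2$, then
\[
\pi f\ge\frac{cp_k}{a_k}\Bigl\{\int_0^{T_k}f(\phi_ty_k)\,dt-1\Bigr\}.
\]
\end{lemma}
\begin{proof}
Write $a=a_k$ and index the stationary chain by $\mathbb Z$.
For $0\le n\le T_k/a$, let $\mathcal E_n$ be the intersection of the following events.
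\begin{enumerate}
\item The state $X_{-n-1}$ is within $a^{1/3}$ of a root $m_j$.
\item The innovation $\xi_{-n}$ has mark $k$, with $\eta=(y_k-m_j)/a$ and $\norm{\eta'}\le1$.
\item None of the next $n$ innovations has mark $k$, and their partial sums have norm at most $a^{-2/3}$.
\end{enumerate}
By Kolmogorov's inequality, the third event fails with probability at most $aT_k+KT_ka^{1/3}\to0$.
Independence gives $\Pp(\mathcal E_n)\ge cp_k$.
The events $\mathcal E_n$ are disjoint, because each specifies the time of the last mark $k$.

On $\mathcal E_n$, $\norm{X_{-n}-y_k}\le Ka^{1/3}$.
Since $e^{LT_k}=a^{-1/12}$,~\eqref{eq:gronwall} gives $\norm{X_0-\phi_{na}y_k}\le Ka^{1/4}$. Hence
\[
\pi f\ge cp_k\sum_{0\le n\le T_k/a}\bigl(f(\phi_{na}y_k)-Ka^{1/4}\bigr)_+.
\]
Compare the sum with the integral and use $T_ka^{1/4}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $\Phi$ is nondecreasing, and it is subadditive because $\Bb_{R_0}$ is forward invariant.
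Thus $\Phi(\log(4R_0/a_k))\le K\Phi(T_k)$ for small $a_k$, and we can choose $a_k\downarrow0$ with
$\Phi(T_k)\ge4^k\psi(4R_0/a_k)$.
Let $y_k$ attain $\Phi(T_k)$, and set $p_k=2^{-k}a_k^2/\psi(4R_0/a_k)$.
Under mark $k$, $\norm\eta\le2R_0/a_k$, so $\E[\norm\eta^2\psi(2\norm\eta)]\le4R_0^2$.
The corresponding Gaussian moment is finite because $\psi$ grows at most logarithmically.
Since $\norm\xi\le2\max\{\norm\eta,\norm{\eta'}\}$, the required moment is finite.

If $\pi(r\le a_k^{1/3})<1/2$, then $\E r(X)^2/a_k\ge a_k^{-1/3}/2$.
Otherwise apply Lemma~\ref{lem:inject} to $f=\min\{r^2,4R_0^2\}$, which equals $r^2$ on $\Bb_{R_0}$.
This gives $\E r(X)^2/a_k\ge c2^{-k}(4^k-1)$. Both lower bounds diverge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saddle}]
The set where $J_a=j$ is disjoint from $O$, so~\eqref{eq:hypV} and~\eqref{eq:far} give the upper bound.
For the lower bound, take $y_k=m_j$ and $p_k=2^{-k}a_k^2$, with $\epsilon(a_k)\le4^{-k}$.
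The recursion is weakly Gaussian, so the hypothesis of Lemma~\ref{lem:inject} holds for large $k$.
Apply that lemma to a bump $0\le f\le1$ supported near $m_j$ with $f(m_j)=1$.
It gives $w_{a_k,j}\ge c2^{-k}a_k\log(1/a_k)$, which suffices for large $k$.
\end{proof}

\section{Cycles of roots and the converse theorem}\label{app:converse}
If $\Phi$ is bounded, then $r^2$ is integrable and uniformly continuous along every half-orbit contained in $\Bb_{R_0}$.
Consequently every forward orbit converges to a root, and every backward orbit converges to a root or to infinity.

A cycle of roots need not be followed by nearby orbits, and Euler's method typically breaks it.
We use centered noise to cancel the discretization error with high probability.

\begin{proposition}[Trapping along a cycle]\label{prop:cycle}
Suppose $\Phi$ is bounded and there is a cycle of roots.
Some admissible noise has invariant laws with $\E r(X)^2\ge c\sqrt a/\log(1/a)$ along a sequence $a\downarrow0$.
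\end{proposition}
\begin{proof}
A cycle requires $d\ge2$.
Stable manifolds of unstable roots are Lebesgue null, so almost every point is attracted to a stable root.
Choose such points $z_0,\ldots,z_d$ whose convex hull contains $\Bb_{R_0+3}$.
Let $\Xi$ be the union of the roots, the cycle and the forward orbits of the $z_i$.
It is compact and null.

\emph{A finite chain for one small step size.}
Sample each orbit of the cycle at time spacing $a$, starting and ending within $a^3$ of its limiting roots.
Concatenate the samples cyclically and perturb each by at most $a^3$. Call the result the \emph{loop}.
Convergence to a hyperbolic root is exponential, so the loop can be taken to have at most $Ka^{-1}\log(1/a)$ points.
At least $c/a$ of them have $r\ge c$.

Perturb each $z_i$ by at most $a^3$ to obtain a \emph{vertex}.
Follow the map $x\mapsto x-ag(x)$ from this vertex until it comes within $a^3$ of the attracting root, and call this path a \emph{tail}.
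Finite-time tracking and the local contraction of $v_j$ show that each tail stays within $o(1)$ of $\Xi$ and has at most $Ka^{-1}\log(1/a)$ points.
The Euler map is a diffeomorphism for $aL<1$, so preimages of null sets are null.
Choosing the perturbations successively, we can therefore make all loop and tail points distinct, and keep them off $\Xi$ and off any prescribed finite set.
Let $\mathcal F$ be the set of these points.

Define a provisional move $s(x)$ on $\mathcal F$.
On the loop and along the tails, move to the next point.
At the end of a tail, stay with probability $1-a^{5/2}$, and otherwise move to a fixed loop point.
The defect $e(x)=x-ag(x)-\E s(x)$ vanishes at nonterminal tail points. Elsewhere, the local Euler error gives
\[
p(x):=\norm{e(x)}\le K\bigl(a^2\norm{g(x)}+a^{5/2}\bigr).
\]
With probability $p(x)$, replace the provisional move by a jump to a random vertex with mean $\E s(x)+e(x)/p(x)$.
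This mean lies in $\Bb_{R_0+2}$, hence in the convex hull of the vertices.
The resulting next state $X^+$ has mean exactly $x-ag(x)$.
Let $\mu_x$ be the law of $(X^+-x+ag(x))/a$. It is centered, and
\begin{equation}\label{eq:mux}
\int\norm u^2\mu_x(du)\le K\bigl(\norm{g(x)}+\sqrt a\bigr),\qquad \mu_x(\norm u>Ka)\le Ka^2.
\end{equation}

\emph{Its invariant law.}
Let $\pi$ be invariant for this finite chain.
Each nonterminal tail point has the same mass as its vertex, which is at most $\max p\le Ka^2$.
These points together have mass $O(a\log(1/a))$.
Balancing the flux into and out of the loop gives
\[
\tfrac12a^{5/2}\,\pi(\text{tail ends})\le Ka^2\,\pi(\text{loop}),
\]
so $\pi(\text{loop})\ge c\sqrt a$.
On the loop, $\pi(s(x))\ge(1-Ka^2)\pi(x)$, so all loop points have masses within a factor of two of each other.
It follows that $\pi(r^2)\ge c\sqrt a/\log(1/a)$.

\emph{One noise for a sequence of step sizes.}
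Carry out the construction for $a_k\downarrow0$, with pairwise disjoint sets $\mathcal F_k$.
They avoid $\Xi$ and accumulate only on $\Xi$.
Surround the points $x\in\mathcal F_k$, $k\ge1$, by pairwise disjoint closed balls of radius at most $a_k$ that avoid $\Xi$.
On the ball about $x$, let the noise law at $y$ be $\theta(y)\mu_x+(1-\theta(y))\delta_0$.
Here $0\le\theta\le1$ is continuous, equals one at $x$ and vanishes on the boundary.
Elsewhere let the noise be zero.

The balls are locally finite off $\Xi$, and~\eqref{eq:mux} shows that the noise law tends weakly to $\delta_0$ at points of $\Xi$.
The law is therefore weakly continuous everywhere, so every $P_a$ is Feller.
By~\eqref{eq:mux}, its covariance is bounded and tends to zero at the roots.
Any measurable representation $\xi(x,\zeta)$ of these laws is thus admissible.
At step $a_k$, the recursion restricted to $\mathcal F_k$ is the finite chain above.
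\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The implication (i)$\Rightarrow$(ii) is Theorem~3.3 of \citet{LiWu}, and (ii)$\Rightarrow$(iii) is immediate.
If $\Phi$ is unbounded, Theorem~\ref{thm:lower} with $\psi=1$ contradicts (iii).
If $\Phi$ is bounded and a cycle exists, Proposition~\ref{prop:cycle} contradicts (iii).
Hence (iii)$\Rightarrow$(iv).

Assume (iv), and extend the flow to the one-point compactification of $\R^d$.
Every nonconstant orbit connects two points of $\Mcal\cup\{\infty\}$, and the connections form no cycle.
These points are therefore a Morse decomposition, and so contain the chain recurrent set \citep[Chapter~II]{Conley}.
In particular, Assumption~\ref{ass:hyp} holds with no basic sets.
The smooth form of Conley's theorem gives a $C^\infty$ function whose derivative along the flow is strictly negative off the chain recurrent set \citep{HS}.
Thus there is a smooth $U_0$ with $\ip{\nabla U_0}g>0$ outside $\Mcal$.

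It remains to obtain the quadratic lower bound at the roots and at infinity.
Solving the Lyapunov equation separately on the stable and unstable subspaces gives, at every root, a quadratic form $v_j$ with $\ip{\nabla v_j}g\ge\norm{x-m_j}^2/2$ near $m_j$.
Let $\chi_j$ be cutoffs equal to one near $m_j$, with small disjoint supports.
Let $\chi$ be a compactly supported cutoff equal to one on $\Bb_{R_0+2}$.
Choose $\varphi$ smooth, convex and nondecreasing, with $\varphi=0$ on $[0,R_0^2]$ and $\varphi'=1$ beyond $(R_0+1)^2$. Set
\[
U=\chi U_0+M\varphi(\norm x^2)+\epsilon\sum_j\chi_jv_j.
\]
For large $M$, the sum of the first two terms has positive derivative in the direction $g$ outside $\Mcal$.
The sets on which $\nabla\chi_j\ne0$ have compact closures without roots, so a small $\epsilon>0$ preserves this positivity.
Near $m_j$, $\ip{\nabla U}g\ge\epsilon\norm{x-m_j}^2/2$. For large $\norm x$, it is at least $M\kappa\norm x^2$.
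Since $g$ is Lipschitz, $\ip{\nabla U}g/\norm g^2$ is bounded below outside $\Mcal$ by a positive constant.
The Hessian of $U$ is bounded, so $U$ is a descent function.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Chewi(2023)]{AC} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.
\bibitem[Arnaudon et~al.(2006)]{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem[Attali(2026)]{Attali} J.-G. Attali. Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions. arXiv:2601.09880, 2026.
\bibitem[Bena\"im(1998)]{Benaim} M.~Bena\"im. Recursive algorithms, urn processes and chaining number of chain recurrent sets. \emph{Ergodic Theory Dynam. Systems} 18, 1998.
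\bibitem[Bowen and Ruelle(1975)]{BowenRuelle} R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.} 29:181--202, 1975.
\bibitem[Chen et~al.(2022)]{Chen} Z.~Chen, S.~Mou and S.~T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 6, 2022.
\bibitem[Conley(1978)]{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. CBMS 38, AMS, 1978.
\bibitem[Fort and Pag\`es(1999)]{FortPages} J.-C. Fort and G.~Pag\`es. Asymptotic behavior of a Markovian stochastic algorithm with constant step. \emph{SIAM J. Control Optim.} 37, 1999.
\bibitem[Fuk and Nagaev(1971)]{FN} D.~Kh. Fuk and S.~V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem[Hafstein and Suhr(2021)]{HS} S.~Hafstein and S.~Suhr. Smooth complete Lyapunov functions for ODEs. \emph{J. Math. Anal. Appl.} 499, 2021.
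\bibitem[Hsieh et~al.(2021)]{Hsieh} Y.-P. Hsieh, P.~Mertikopoulos and V.~Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. \emph{ICML}, 2021.
\bibitem[Imkeller and Pavlyukevich(2008)]{IP} P.~Imkeller and I.~Pavlyukevich. Metastable behaviour of small noise L\'evy-driven diffusions. \emph{ESAIM Probab. Stat.} 12, 2008.
\bibitem[Kifer(1981)]{Kifer81} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40, 1981.
\bibitem[Kifer(1990)]{Kifer90} Y.~Kifer. Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states. \emph{Israel J. Math.} 70:1--47, 1990.
\bibitem[Lehec(2013)]{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem[Li and Wu(2026)]{LiWu} X.~Li and W.~B. Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.
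\bibitem[Meyer(1968)]{Meyer} K.~R. Meyer. Energy functions for Morse--Smale systems. \emph{Amer. J. Math.} 90, 1968.
\bibitem[Wang et~al.(2026)]{Wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang and S.~T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.
\bibitem[Zhang and Xie(2026)]{ZhangXie} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\end{thebibliography}
\end{document}
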